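# Waiting Rings in Network Loading: Worst-Case Costs and Dispatching Approaches

Claude

*Autonomous unpublished manuscript*

The Network Loading formulation of Pup Matching admits waiting rings, cycles of trailers that wait for one another. We study the price of these rings, the ratio of the optimal cost of a plan that can be dispatched to the optimal value of the formulation. We assume that a cab tows up to $C$ trailers on every arc and that there are no deadlines or per-trailer costs. With symmetric arc costs and at most $K$ trailers, the worst-case price is $\Theta(\min\{C,\sqrt{\log(2+K/C)}\})$, and a polynomial algorithm converts any loading into a plan within this factor of its cost. For fixed $C$, the supremum over $K$ is exactly $C$, and so it is 2 for pups. Over all $K$ and $C$, the worst-case price on $n$ nodes is $\Theta(\sqrt{\log n})$ for symmetric networks and $(\log n)^{1\pm o(1)}$ for general directed networks.

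## 1 Introduction

Freight consolidation is often planned without a clock. A static model chooses a path for each shipment and buys enough vehicles on each arc to carry the total flow. A dispatcher must then arrange for shipments that share a vehicle to be in the same place at the same time. This can be impossible even if shipments may wait indefinitely.

As an example, consider a directed triangle with unit arc costs and cabs that tow up to two trailers, or pups. One pup starts at each node and must advance two arcs. Every arc carries two pups, so the static model buys three cabs. However, whichever cab leaves first lacks one of its pups, and delivery requires four trips. We determine how large this discrepancy can become.

Bossert and Magnanti [9] identified this obstruction, using a slightly larger example, and named it a *waiting ring*. They proved that rings are the only obstacle to dispatching a solution of the Network Loading Problem (NLP), and that rings cost nothing when all pups share an origin or a destination. They also showed that deciding whether a given solution can be dispatched is $\mathcal{NP}$-complete. Their computations use the static model, and they did not determine how far its value can fall below the true optimum. Li, McCormick, and Simchi-Levi [16] had earlier studied the problem with timing constraints and a general capacity $C$.

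Sending each pup alone bounds the ratio by $C$. On symmetric networks, probabilistic tree embeddings [12] give $O(\log n)$ when used as in Awerbuch and Azar [6] or Charikar and Raghavachari [10], since pups on a tree can all move up and then all move down. We know of no better earlier bounds. We show that the true order is $\sqrt{\log n}$ on symmetric networks, and that asymmetry raises the exponent from $1/2$ to $1$.

Awerbuch, Kutten, and Peleg [7] traded path length against buffer classes to prevent deadlock in communication networks. Ben-Levy and Parter [8] traded stretch against hops in hopsets, and Neiman and Shabat [18] gave a matching lower bound. Our separate treatment of sparse and dense regions follows the hopset literature. That literature counts added edges, whereas we must bound their total length over all distance scales at once. We do so with a farthest-first decomposition into shortest paths, a variant of the traversal of Gonzalez [14].

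Assadi, Hoppenworth, and Wein [4] and Filtser [13] embedded digraphs into acyclic digraphs with few arcs and polylogarithmic expected distortion. Our directed upper bound is of the same kind, but controls total length. It uses the region growing of Seymour [19] and of Even, Naor, Rao, and Schieber [11]. Our lower bounds force routes by girth, as in Andrews [3], and by convexity, as in Hesse [15].

Section 2 states the model and the results. Section 3 constructs dispatch plans, Section 4 constructs worst-case instances, and Section 5 poses some remaining questions.

## 2 Formulation, Notation, and Results

### 2.1 Modeling Assumptions

The network $G=(N,A)$ has $n$ nodes and arc costs, or lengths, $c_a\ge0$. It is *symmetric* if every arc has a reverse arc of equal cost. Each of $K$ pups has an origin and a destination reachable from it. A cab tows at most $C$ pups across arc $a$ for cost $c_a$. As in [9], cabs are available everywhere, and pups wait and change cabs for free. Logarithms have base 2 unless written $\ln$.

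### 2.2 Problem Statement

We compare two problems on the same data.

> **Network Loading (NLP).** Choose a path for each pup to minimize $\sum_a c_a\lceil f_a/C\rceil$, where $f_a$ paths use arc $a$.
>
> **Pup Matching (PM).** Find a cheapest *plan* that delivers every pup. A plan is a sequence of trips, each towing across one arc at most $C$ pups that currently stand at its tail.

Let $z_{NLP}$ and $z_{PM}$ be the optimal values. When $z_{NLP}>0$, we call $z_{PM}/z_{NLP}$ the *price* of the instance. It lies between 1 and $C$.

**Theorem 1** *The supremum of the price over symmetric instances with capacity $C$ and at most $K$ pups is*
$$\Theta\Big(\min\big\{C,\sqrt{\log(2+K/C)}\big\}\Big).$$
*Any loading of a symmetric network can be converted, in time polynomial in $K$ and the size of the network, into a plan that costs at most this factor more. For fixed $C$, the supremum over all $K$ is exactly $C$. The supremum over all symmetric instances on $n$ nodes is $\Theta(\sqrt{\log n})$.*

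**Theorem 2** *The supremum of the price over directed instances on $n$ nodes, with $K$ and $C$ unrestricted, is $O(\log n\log\log n)$ and at least $(\log n)/2^{O(\sqrt{\log\log n})}$.*

### 2.3 Timetables

A *timetable* is a finite sequence of arcs, called trips, with no capacity limit. Its length is the sum of their lengths. A *journey* is a subsequence that forms a walk.

**Lemma 1** *(a) Paths of total length $\Lambda$ whose union has length $W$ have loading cost between $\max\{W,\Lambda/C\}$ and $W+\Lambda/C$.*

*(b) A timetable of length $F$ that gives the pups journeys of total length $\Lambda$ yields a plan of cost at most $F+\Lambda/C$.*

*(c) A plan of cost $F$ is a timetable of length $F$ that gives the pups journeys of total length at most $CF$.*

**Proof.** For (a) and (b), apply $\max\{1,f/C\}\le\lceil f/C\rceil\le1+f/C$ to each arc or trip used by $f\ge1$ pups. Part (c) restates the capacity limit. □

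Erasing loops from a journey leaves a journey, so we may assume that pups follow simple paths. Both optimal values are therefore minima of finitely many linear functions of the costs, and are continuous in them.

## 3 Dispatching Approaches

### 3.1 A Short Forest for All Distance Scales

A *forest over* an undirected graph $H$ is a forest together with a map into $H$ that takes nodes to nodes and edges to edges. The map need not be injective. A *leg* is the image of a path of the forest.

To *sweep* the forest, we root each tree and run its edges toward the root, deepest first, and then away from the root, shallowest first. A sweep has twice the length of the forest, and it contains every leg as a journey. We therefore seek a short forest in which each pup needs few legs.

**Theorem 3** *Let $H$ be a connected graph with $W\ge1$ edges of unit length and distance function $d$. Let $M\ge2$, and let $\tau$ be an integer with $1\le\tau\le\lceil\sqrt{\log M}\rceil$. Some forest over $H$ with $O(W)$ edges joins every two nodes $u,v$ by a walk of $O(\tau)$ legs and length*
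$$O\Big(\frac{\log M}{\tau}\,d(u,v)+\frac WM\Big).$$

The proof uses the following form of Awerbuch's ball growing [5].

**Lemma 2** *Consider a graph on $\nu$ nodes, a number $b\ge2$, and an integer $h\ge1$. There are a set $B$ of at most $\nu/b^h$ nodes and a family of subtrees of radius at most $h$, with at most $b\nu$ nodes in total, such that each edge either has both ends in one subtree or has both ends within distance $h+1$ of $B$.*

**Proof.** While nodes remain, choose one, $u$, and let $U_j$ be its ball of radius $j$ in the remaining graph. If $|U_{j+1}|\le b|U_j|$ for some $0\le j<h$, record a breadth first tree of $U_{j+1}$ and delete $U_j$. Otherwise $|U_h|>b^h$, and we add $u$ to $B$ and delete $U_h$. Charging to deleted nodes gives both size bounds. Each edge satisfies one of the two alternatives at the first step that deletes one of its ends. □

**Proof of Theorem 3.** Let $s=\lceil\sqrt{\log M}\rceil$.

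*(a) Lines.* We partition the nodes into shortest paths $Q_1,Q_2,\dots$, called *lines*. Line $Q_1$ joins two nodes at maximum distance. For $i\ge2$, choose a node farthest from $Q_1\cup\dots\cup Q_{i-1}$, take a shortest path from this union to that node, and remove its first node to obtain $Q_i$.

Let $\ell_i$ be the number of nodes of $Q_i$, and give them *heights* $1,\dots,\ell_i$ in path order. Then $\ell_1\ge\ell_2\ge\cdots$ and $\sum_i\ell_i\le W+1$. By construction,

$$\text{a node of height }h\text{ is at distance at least }h\text{ from every earlier line.}\tag{1}$$

A *scale* is a number $p\in\{1,2,4,\dots\}$ with $p\le\ell_1$. A line is *$p$-long* if $\ell_i\ge p$, and $m_p$ denotes the number of such lines. By the farthest-first rule, every node is at distance less than $p$ from a $p$-long line. Summing a geometric series for each line gives

$$\sum_p p\,m_p\le2\sum_i\ell_i=O(W).\tag{2}$$

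A *$p$-stop* is a node whose height is divisible by $p$.

*(b) Access to stops.* The *class* of line $Q_i$ is the largest scale $q\le\ell_i$. If $2q$ is also a scale, attach to $Q_i$ a *ramp*, a fresh copy of a shortest path from its first node to the nearest $2q$-long line. The ramp has length less than $2q\le2\ell_i$. Each line has at most one outgoing ramp, and it leads to a higher class. The lines and ramps thus form a forest with $O(W)$ edges.

Given a node $v$ and a scale $p$, follow lines and ramps until reaching a $p$-long line, and then follow that line to the nearest $p$-stop, denoted $\sigma_p(v)$. Each class $q<p$ contributes length less than $4q$, and the last move has length less than $p$. So a single leg of length less than $5p$ joins $v$ to $\sigma_p(v)$.

*(c) Transfers.* A *transfer* at scale $p$ is a pair of $p$-stops on different lines at distance at most $11p$. Let $G_p$ be the graph whose edges are the transfers and whose node set $Z_p$ consists of their ends. We claim that $|Z_p|\le275m_p$.

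Call a $p$-stop *low* if its height is at most $22p$. There are at most $22m_p$ low stops. Suppose that $x\in Z_p$ is not low and that $y$ is a neighbor of $x$ in $G_p$. By (1), $y$ lies on a later line than $x$ and has height at most $11p$. There are at most $11m_p$ such stops $y$.

Two neighbors of $y$ are within distance $22p$ of each other. If neither is low, (1) places them on the same line. Since lines are shortest paths, $y$ has at most 23 neighbors that are not low. Hence $|Z_p|\le(22+11\cdot23)m_p$, as claimed. By (2),

$$\sum_p p\,|Z_p|=O(W).\tag{3}$$

*(d) Local trees and hubs.* To *add* an auxiliary tree to the forest, we create a new component in which each tree edge becomes a fresh copy of a shortest path of $H$.

For each scale $p$, apply Lemma 2 to $G_p$ with $b=4$ and $h=s$. Call the resulting set $B_p$ the *hubs*, so $|B_p|\le|Z_p|/4^s$. Add the subtrees from the lemma and a breadth first forest of $G_p$ grown from $B_p$. These contribute $O(p|Z_p|)$ edges.

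If both ends of a transfer lie in one of the subtrees, a leg of length at most $22sp$ joins them. Otherwise we call the transfer *blocked*. Each end of a blocked transfer has a leg of length at most $11(s+1)p\le22sp$ to a hub.

If $B_p\neq\emptyset$, form a graph on $B_p$ by joining hubs at distance at most $56sp$ in $H$. Apply Lemma 2 with $b=2^s$ and $h=\lfloor(\log|B_p|)/s\rfloor+1$. Since $b^h>|B_p|$, the exceptional set is empty. Adding the subtrees contributes at most $56sp\cdot2^s|B_p|=O(p|Z_p|)$ edges, and joins any two adjacent hubs by one leg of length at most $112p(s+\log|Z_p|)$.

Finally, add each edge of $H$ as a separate tree. By (3), the entire forest has $O(W)$ edges.

*(e) Routing.* Let $D=d(u,v)$. If $D<\tau$, follow a shortest path one edge at a time. Otherwise choose the scale $p$ with $\tau p\le D<2\tau p$. Choose nodes $u=v_0,\dots,v_t=v$ along a shortest path, with $t\le2\tau$ and consecutive distances at most $p$, and let $x_j=\sigma_p(v_j)$.

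Consecutive stops $x_j$ are within distance $11p$. They either lie on one line, which provides a leg of length at most $11p$, or form a transfer. If no such transfer is blocked, the walk $u,x_0,\dots,x_t,v$ has $t+2$ legs and length $O(sD)$.

Otherwise, let $x_a$ begin the first blocked transfer and let $x_b$ end the last. Their hubs are at distance at most $44sp+10p+D\le56sp$, and so are equal or adjacent. Replace the part from $x_a$ to $x_b$ by three legs through these hubs. The total length is $O(sD+p\log|Z_p|)$. Now $s=O((\log M)/\tau)$, and by (3),
$$p\log|Z_p|\le p\log M+\frac{p|Z_p|}M\le\frac D\tau\log M+O\Big(\frac WM\Big).\qquad\square$$

### 3.2 Symmetric Networks

**Proof of the upper bounds in Theorem 1.** Consider a loading of cost $z>0$. Sending pups alone costs at most $Cz$.

For the other bound, let $H$ be the undirected graph of the $m$ edges that the loading uses. Round each length up to a positive multiple of $\delta=z/(mK)$. By Lemma 1(a), $H$ now has length $W\le2z$, and the pup paths have total length $\Lambda\le2Cz$. Subdivide $H$ into at most $2mK$ pieces of length $\delta$.

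Apply Theorem 3 to each component, with $M=2+K/C$ and $\tau=\lceil\sqrt{\log M}\rceil$, and sweep the forest $O(\tau)$ times. This timetable has length $O(\tau W)$ and provides journeys of total length $O(\tau\Lambda+KW/M)=O(\tau Cz)$. Lemma 1(b) gives a plan of cost $O(\tau z)$ on the subdivided network.

On each original edge, contract all pieces except one that carries the fewest trips. The plan becomes a plan on the original network, and its cost does not increase. All steps take polynomial time.

For the bound in $n$, first send full cabs of pups with a common origin and destination along shortest paths. This costs at most $z_{NLP}$ and leaves fewer than $n^2C$ pups. □

The same construction bounds the effect of a second simplification in [9], the free availability of cabs.

**Corollary 1** *Suppose that a loading of cost $z$ on a symmetric network uses a connected set of edges. Then a single cab starting at one of their nodes can deliver all pups at cost $O(\sqrt{\log(2+K/C)})\,z$, including its empty moves.*

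**Proof.** In round $j$, the cab tours the subdivided graph at cost $O(W)$ and moves every pup along its $j$th leg. On reaching the root of a tree, it makes two depth first tours of that tree. In the first, after finishing a subtree, it shuttles across the edge above until all upward pups have crossed. In the second, it shuttles the downward pups across each edge before serving the subtree below. A tree edge used by $f$ pups in the round is crossed $O(1+f/C)$ times. Sum over the $O(\tau)$ rounds and contract pieces as before. □

### 3.3 Directed Networks

**Proof of the upper bound in Theorem 2.** By continuity, assume that costs are positive. Let $H$ be the union of the paths of an optimal loading, $W$ its length, and $\Lambda$ the total path length. A *traversal* is one use of an arc by one pup. Give each node $x$ a weight $w(x)$ equal to $\Lambda/n$ plus the total length of the traversals incident to $x$. The total weight is $3\Lambda$.

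We recursively construct a timetable for a node set $X$ and a family of pup subpaths inside it, starting with $X=N$. A single node needs no trips. Otherwise, let $d$ denote distance in $H[X]$ and let $M=w(X)$.

*Ordering $X$.* Start with $Y=X$. While $|Y|\ge2$ and $w(Y)>M/2$, choose $u,v\in Y$ maximizing $D=d(u,v)$. The sets $\{y\in Y:d(u,y)<D/2\}$ and $\{y\in Y:d(y,v)<D/2\}$ are disjoint, so one has weight at most $M/2$. Suppose that it is the first.

If $D=\infty$, let $B$ be this set. No traversal goes from $B$ to $Y\setminus B$.

If $D<\infty$, let $B(t)=\{y\in Y:d(u,y)\le t\}$ for $0\le t<D/2$, and let $k(t)$ count the traversals from $B(t)$ to $Y\setminus B(t)$. Each traversal is counted over an interval no longer than its arc. Hence $V(t)=\Lambda/n+\int_0^tk$ satisfies $V(t)\le w(B(t))\le M/2$.

The function $\ln\ln(eM/V(t))$ stays between 0 and $\theta=\ln\ln(3en)$, and its derivative is $-k/(V\ln(eM/V))$. So some $t<D/2$ and $B=B(t)$ satisfy

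$$D\,k(t)\le2\theta\,V(t)\ln\frac{eM}{V(t)}\le6\theta\,w(B)\ln\frac{w(X)}{w(B)}.\tag{4}$$

The last step uses $w(B)\le M/2$ and the fact that $x\ln(eM/x)$ increases on $(0,M]$.

Remove $B$ from $Y$ and place it immediately after $Y$. If instead the second set is the light one, argue with the arcs reversed and place $B$ immediately before $Y$. The process ends with an ordered partition of $X$. Every traversal that runs backward in this order was counted by some $k(t)$ in (4).

*The timetable.* Choose a hub in the final set $Y$, which is nonempty. First run a shortest path tree of $H[X]$ into the hub, and then one out of the hub. Next, for each part in order, run its recursive timetable followed by the arcs from it to later parts.

A subpath with no backward traversal visits the parts in order, and we pass its pieces to the recursion. Any other subpath has a backward traversal counted at a step with finite $D$. Both ends of that traversal, and the hub, belonged to $Y$ at that step. Routing the whole subpath through the hub on the two trees therefore adds at most $2D$ to its length.

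*The cost.* Each part is a single node or has at most half the weight of $X$, so the recursion has depth $O(\log n)$. Each arc runs at most twice per level in trees and at most once between parts. The timetable thus has length $O(W\log n)$.

Charge the added journey length to the nodes of $B$, in proportion to weight, using (4). The logarithms telescope along the sets containing a node $x$, so its total charge is at most $12\theta\,w(x)\ln(3n)$. The journeys therefore have total length $O(\Lambda\log n\log\log n)$, and Lemma 1 completes the proof. □

## 4 Worst-Case Instances

### 4.1 Symmetric Networks

We use the following consequence of the construction of Lubotzky, Phillips, and Sarnak [17]. For every $\lambda>0$ there are constants $\Delta\ge3$ and $\gamma$ such that, for every $g\ge1$, some connected $\Delta$-regular graph has girth at least $g$, at most $\gamma^g$ arcs, and all normalized eigenvalues other than $\pm1$ at most $\lambda$ in absolute value. Here each edge counts as two arcs.

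The next lemma finds paths that overlap heavily but can share almost no trips.

**Lemma 3** *For every $\epsilon>0$ there are constants $\beta\in(0,1)$ and $\gamma$ with the following property. For all integers $g>L\ge1$, some symmetric unit cost network has girth at least $g$, has $m$ arcs with $g\le m\le\gamma^g$, and contains a list of $K_0=\lfloor\beta m\rfloor$ paths of length $L$ such that any timetable containing $t$ of them as journeys has at least $(t-\epsilon K_0-1)L$ trips.*

**Proof.** Choose $\beta,\lambda>0$ with $\eta=3\beta^{1/4}+\lambda<16^{-1/\epsilon}$. Take a graph as above, with $n$ nodes and normalized adjacency matrix $T$. We may assume that $K_0\ge1$.

*A hitting bound.* This part adapts the expander walk estimate of [1]. Let $S$ be a set of at most $\beta m$ arcs, and let $T_S$ retain only the corresponding entries of $T$. We claim that $\|T_S\|\le\eta$.

The rows with sum at most $\sqrt\beta$ form a matrix of norm at most $\beta^{1/4}$, since column sums are at most 1. There are at most $\sqrt\beta\,n$ other rows, and they are dominated entrywise by the same rows of $T$. The unit eigenvectors for $\pm1$ have entries $\pm1/\sqrt n$, so those rows of $T$ have norm at most $2\beta^{1/4}+\lambda$. The claim follows.

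Multiplying these matrices shows that a stationary random walk meets $j$ prescribed sets of at most $\beta m$ arcs, at $j$ prescribed steps, with probability at most $\eta^j$. At least a $2^{-L}$ fraction of the walks of length $L$ are nonbacktracking. For a uniformly random nonbacktracking walk, the probability is therefore at most $2^L\eta^j$.

*Choosing the paths.* Draw $K_0$ such walks independently. They are simple paths because $g>L$. A *labeling* selects some of the $K_0$ paths and gives the steps of each a nondecreasing sequence of labels from $\{1,\dots,L\}$, using no label more than $K_0$ times overall. There are at most $4^{K_0L}$ labelings. A labeled step is a *repeat* if a step of an earlier path has the same arc and the same label.

Fix a labeling and a set of at least $\epsilon K_0L$ steps, and reveal the paths in order. Each label is associated with at most $K_0\le\beta m$ earlier arcs. Thus all the chosen steps are repeats with probability at most $2^{K_0L}\eta^{\epsilon K_0L}$. There are at most $2^{K_0L}$ sets of steps, and $16\eta^\epsilon<1$. So for some choice of paths, every labeling has fewer than $\epsilon K_0L$ repeats.

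*Counting trips.* Given journeys for $t$ paths, sort their $tL$ steps by time. Label the first $K_0$ steps 1, the next $K_0$ steps 2, and so on. This is a labeling, so at least $tL-\epsilon K_0L$ distinct pairs (arc, label) occur. Each trip accounts for one such pair, plus one for each change of label among its steps. There are fewer than $L$ changes in total. □

**Proof of the lower bounds in Theorem 1.** Let $1/\epsilon$ be an integer of at least 10. Fix an integer $q$ with $1\le q\le C$, and let $\kappa=C/q$. Apply Lemma 3 with
$$L=\lceil\kappa/(\epsilon\beta)\rceil,\qquad g=L+\lceil\kappa L/\epsilon\rceil,$$
and create $q$ pups between the ends of each listed path.

Since $m\ge L$, we have $K_0\ge1/\epsilon$ and $m\le2K_0/\beta\le2\epsilon K_0L/\kappa$. Lemma 1(a) gives
$$z_{NLP}\le m+K_0L/\kappa\le(1+2\epsilon)K_0L/\kappa .$$

Now consider any plan. If a listed path is not a journey, the girth forces each of its $q$ pups to travel at least $g-L\ge\kappa L/\epsilon$. If this happens for more than $\epsilon K_0$ paths, the plan costs at least $K_0L$ by Lemma 1(c). Otherwise it costs at least $(1-3\epsilon)K_0L$ by Lemma 3. The price is therefore at least
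$$\kappa\,\frac{1-3\epsilon}{1+2\epsilon}.$$
For fixed $\epsilon$, the instance has $2^{O(\kappa^2)}$ nodes and at most $C\,2^{O(\kappa^2)}$ pups.

Taking $q=1$ and letting $\epsilon\to0$ shows that the supremum for fixed $C$ is $C$. Taking $q=1$ and $\epsilon=1/10$ gives $\Omega(\sqrt{\log n})$.

Finally, suppose that $K$ and $C$ are given. If $K/C$ is bounded by a constant, the claimed bound is trivial. Otherwise take $\epsilon=1/10$, $\kappa_0=\min\{C,c\sqrt{\log(K/C)}\}\ge1$ for a small constant $c$, and $q=\lceil C/\kappa_0\rceil$. Then $\kappa_0/2\le\kappa\le\kappa_0$, and the instance has at most $K$ pups. □

### 4.2 Directed Networks

In a directed network we can nest obstructions so that their effects multiply.

**Definition 1** *A* gadget *is a network of total length $W$ with a list of $P$ origin-destination pairs, each having a designated path of the same length $r>0$. Its* load *is $Pr/W$. Given $S$, call a journey for a pair* short *if its length is at most $Sr$. The gadget is* $(S,\alpha)$-rigid *if, in every timetable of length $F$, the maximum number of time-disjoint short journeys of a pair is at most $\alpha F/W$ on average over the pairs.*

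A single arc with one pair is $(S,1)$-rigid for every $S$.

**Lemma 4** *Consider an $(S,\alpha)$-rigid gadget with $S\ge1$, $n$ nodes, $P$ pairs, and load $\ell$. Let $L\ge8$ and $\mu\ge\ell$ be integers, let $g=\lceil SL\rceil$, and let $\Omega=(16g\mu^{2g}LP^2)^2$. If $\mu\ge8L\ln(8\Omega)$, there is an $(S/8,\,40\alpha/\sqrt L)$-rigid gadget with at most $\Omega(\mu n+2P)$ nodes, at most $\Omega\mu^3P$ pairs, and load between $\ell$ and $2L\mu^2\ell$.*

**Proof.** See the appendix. □

**Proof of the lower bound in Theorem 2.** For a large integer $k$, let $t=2^k$, $L=(40t)^2$, $S_0=(8t)^k$, and $R=S_0L$. Start with a single arc, regarded as $(S_0,1)$-rigid. Apply Lemma 4 $k$ times, with $\mu_0=R^4$ and $\mu_{j+1}=2L\mu_j^3$.

By induction, the load after $j$ steps lies between 1 and $\mu_j$. Also, $\log\mu_j=O(3^j\log R)$, and $g\le R$ at every step. Consequently,
$$\log\Omega_j\le4\log P_j+O(3^jR\log R),\qquad \log P_{j+1}\le5\log P_j+O(3^jR\log R).$$
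It follows that $\log P_j$, $\log\Omega_j$, and $\log n_j$ are all $O(5^jR\log R)$. Since $5^kL\le R$, we have $8L\ln(8\Omega_j)=O(R^2\log R)\le\mu_j$, so each application is valid.

The final gadget is $(t^k,t^{-k})$-rigid, with $t^k=2^{k^2}$ and $\log n_k\le2^{k^2+O(k)}$. Create one pup per pair and let $C=\lceil Pr/W\rceil\le2Pr/W$. Lemma 1(a) gives $z_{NLP}\le2W$.

If a plan costs less than $t^kW/2$, more than half of the pups have no short journey. By Lemma 1(c), it then costs at least $Pt^kr/(2C)\ge t^kW/4$. So the price is at least $2^{k^2}/8$. Given $n$, choose the largest $k$ permitted by the size bound and add isolated nodes. □

The gadgets contain arcs of cost zero. By continuity, we may give these arcs small positive costs.

## 5 Conclusions

On symmetric networks, we have determined the worst-case error of the static loading model, up to an absolute constant, for every capacity and number of pups. For capacity 2, the formulation can underestimate the true cost by a factor arbitrarily close to 2. For large capacities, the error grows only as $\sqrt{\log n}$. On directed networks we have determined the exponent of $\log n$, but the two bounds still differ by a factor of $2^{O(\sqrt{\log\log n})}$.

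Both lower bounds rely on expansion, which road networks generally lack. It would be useful to know whether the price on planar networks is bounded independently of $C$, and whether it stays bounded away from 2 there when $C=2$. Such results might explain why Bossert and Magnanti encountered few rings in their test instances.

## A Amplification Proof

**Proof of Lemma 4.** Let $H$ be the given gadget, with pairs indexed by $v=1,\dots,P$.

*Generators.* Choose a prime $p$ with $8g\mu^{2g}<p\le16g\mu^{2g}$, and let $q=LP^2$. Let $\Gamma=\mathrm{Aff}(\mathbb F_p)\times\mathbb Z_q^2$. The first factor consists of pairs $(a,b)$ with $a\ne0$, multiplied by the rule $(a,b)(a',b')=(aa',b+ab')$. Then $|\Gamma|\le\Omega$.

We claim that some elements $\gamma_1,\dots,\gamma_\mu\in\Gamma$ have the following properties.

(i) Distinct words of length at most $g$ in these elements, including the empty word, have distinct products in the first factor.

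(ii) If $\phi,\psi:\Gamma\to[0,1]$ both have mean $\sigma$, then $\mathbb E_{y,d}[\phi(y)\psi(y\gamma_d)]\le\sigma^2+\sigma/\sqrt L$ for uniform $y\in\Gamma$ and $d\in\{1,\dots,\mu\}$.

Choose the elements independently and uniformly. The $b$-coordinate of the word $d_1\cdots d_j$ is $\sum_i b_{d_i}\prod_{h<i}a_{d_h}$. Its term of degree $i$ identifies $d_i$, so distinct words give distinct polynomials of degree at most $g$. By the Schwartz–Zippel bound, two words collide with probability at most $g/(p-1)$. There are at most $2\mu^{2g}$ pairs of words, so (i) fails with probability at most $1/4$.

For (ii) we use the matrix form of the Alon–Roichman argument [2]. The matrix Hoeffding inequality [20], applied to symmetric dilations, states that the average of $\mu$ independent mean-zero $\nu\times\nu$ matrices of norm at most 1 has norm at least $\lambda$ with probability at most $2\nu e^{-\lambda^2\mu/8}$. Apply it, with $\lambda=1/\sqrt L$, to the permutation matrices of the $\gamma_d$ minus the projection onto constant functions. Property (ii) fails with probability at most $2|\Gamma|e^{-\mu/(8L)}\le1/4$. This proves the claim.

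*Construction.* Let $u_v$ be the element $(v,v^2)$ of the second factor of $\Gamma$. Take a copy $H(z,d)$ of $H$ for each $z\in\Gamma$ and $d\le\mu$.

For each $y\in\Gamma$ and each $v$, add a *toll* arc of length $r$ between two new nodes. Add arcs of length zero as follows:

- to the tail of the toll, from the destination of pair $v$ in every copy $H(z,d)$ with $z\gamma_d=y$;
- from the head of the toll, to the origin of pair $v$ in every copy $H(yu_v,d)$.

Create a new pair for each choice of $v,z_1,d_1,d_2,d_3$. Extend the letters with period three to $d_1,\dots,d_L$, and let $z_{i+1}=z_i\gamma_{d_i}u_v$. The designated path follows the path of pair $v$ through the copies $x_i=(z_i,d_i)$, $i=1,\dots,L$, crossing one toll between consecutive copies.

The new gadget has $P'=|\Gamma|\mu^3P$ pairs, path length $r'=(2L-1)r$, and total length $W'=|\Gamma|(\mu W+Pr)$. Since $\mu\ge\ell$,
$$|\Gamma|\mu W\le W'\le2|\Gamma|\mu W.\tag{5}$$
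The size and load bounds follow.

*Short journeys visit the designated copies.* Consider a journey for a new pair with length at most $(S/8)r'<SLr/4$. It crosses fewer than $g$ tolls. Leaving copy $(z,d)$ through a toll of index $v'$ multiplies $z$ by $\gamma_du_{v'}$. By (i), the journey therefore crosses exactly $L-1$ tolls and uses the designated letters.

Let the tolls have indices $v_1,\dots,v_{L-1}$. The second factor of $\Gamma$ gives
$$\sum_iv_i=(L-1)v,\qquad\sum_iv_i^2=(L-1)v^2$$
modulo $q$. Both equations hold in the integers, because all four quantities lie in $[0,q)$. Hence $\sum_i(v_i-v)^2=0$.

The journey thus crosses $x_1,\dots,x_L$ in order, each from the origin to the destination of pair $v$. Fewer than $L/4$ of these crossings are longer than $Sr$. Call an index $i\le L-2$ *good* if crossings $i$ and $i+2$ both have length at most $Sr$. At least $L/2-2\ge L/4$ indices are good.

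*Marks.* Fix a timetable of length $F$ and an index $v$. In each copy, consider the time intervals of all short journeys of pair $v$. The earliest-finish greedy rule selects trips of that copy, called *marks*, such that each interval contains a mark. Their number equals the maximum number of disjoint intervals.

Let $\xi_v$ be the average number of marks per copy. Rigidity of $H$ and (5) give
$$\mathbb E_v[\xi_v]\le\frac{\alpha F}{|\Gamma|\mu W}\le\frac{2\alpha F}{W'}.\tag{6}$$

Sort the marks for $v$ by time. Divide them into consecutive blocks of $\lceil|\Gamma|\mu/\sqrt L\rceil$ marks, with the last block possibly smaller. There are at most $\xi_v\sqrt L$ boundaries between blocks. Let $m_b(x)$ count the marks of copy $x$ in block $b$, and let $\sigma_b$ be its average over the copies. Then $\sigma_b\le2/\sqrt L$ and $\sum_b\sigma_b=\xi_v$.

*Counting journeys.* Suppose that a new pair with index $v$ has $J$ time-disjoint journeys of length at most $(S/8)r'$. Assign to each of their short crossings a mark of that copy within the crossing's interval. Each good index $i$ of each journey then gives a couple of marks, in $x_i$ and $x_{i+2}$.

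A block boundary separates at most two of these couples. For a fixed $i$, at most $\min\{m_b(x_i),m_b(x_{i+2})\}$ couples lie within block $b$. Therefore,
$$\frac L4J\le2\xi_v\sqrt L+\sum_{i=1}^{L-2}\sum_b\min\{m_b(x_i),m_b(x_{i+2})\}.\tag{7}$$

Now choose the new pair uniformly among those with index $v$. The variables $z_i,d_i,d_{i+1},d_{i+2}$ are independent and uniform. For a set $X$ containing a fraction $\sigma$ of the copies, define
$$\phi(y)=\Pr[x_i\in X\mid z_{i+1}=y],\qquad\psi(y)=\Pr_d[(yu_v,d)\in X].$$
Both functions have mean $\sigma$, so (ii) gives
$$\Pr[x_i\in X\text{ and }x_{i+2}\in X]\le\sigma(\sigma+1/\sqrt L).$$

Apply this to the level sets $\{x:m_b(x)\ge j\}$, $j\ge1$, whose densities sum to $\sigma_b$. The expectation of each minimum in (7) is at most $\sigma_b(\sigma_b+1/\sqrt L)\le3\sigma_b/\sqrt L$. Taking expectations in (7) yields $\mathbb E[J]\le20\xi_v/\sqrt L$. Finally, averaging over $v$ and using (6),
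$$\mathbb E[J]\le\frac{40\alpha}{\sqrt L}\cdot\frac F{W'}.\qquad\square$$
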